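\documentclass{elsarticle}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\Ein}{\mathcal{E}_{\mathrm{in}}}
\newcommand{\Eout}{\mathcal{E}_{\mathrm{out}}}

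\begin{document}

\begin{frontmatter}

\title{Necessary and Sufficient Conditions for the Convergence of Cyclic Reduction for Quadratic Matrix Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cyclic reduction (CR) is a standard method for the quadratic matrix equation $A_0+A_1X+A_2X^2=0$. Its convergence theory consists of sufficient conditions, which restrict the eigenvalues of the associated matrix polynomial and presuppose that certain solutions exist. We consider arbitrary complex coefficients and assume only that CR, in exact arithmetic, does not break down. We give necessary and sufficient conditions for CR to converge, for its limit to provide a solution, for its iterates to be bounded, and for their singular values to separate the eigenvalues in the open unit disk from the others. We prove that a convergent CR either becomes stationary, or converges quadratically, or has an error of exact order $2^{-k}$ at step $k$. For algebraic coefficients it is decidable whether CR both avoids breakdown and converges. Deciding whether a breakdown occurs is NP-hard.
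\end{abstract}

\end{frontmatter}

\section{Introduction}

Given $A_0,A_1,A_2\in\CC^{m\times m}$, we study the quadratic matrix equation (QME)
\begin{equation}\label{eq:qme}
A_0+A_1X+A_2X^2=0 .
\end{equation}
Equations of this form govern quasi-birth--death (QBD) processes \cite{BLM05}, and they are closely tied to quadratic eigenvalue problems and to the factorization of matrix polynomials \cite{GLR,HK}. One of the most widely used solvers is cyclic reduction (CR) \cite{BLM05,BM09}, which belongs to the family of structure-preserving doubling algorithms \cite{HLL,LLXLL,Poloni}.

Let $\lambda_1,\ldots,\lambda_{2m}$ be the eigenvalues of $A(z)=A_0+zA_1+z^2A_2$, ordered by nondecreasing modulus. The classical theory shows that, barring breakdown, CR converges quadratically if $|\lambda_m|<|\lambda_{m+1}|$ and both \eqref{eq:qme} and a dual equation have solutions corresponding to the two halves of the spectrum \cite{BGM,BLM05,BM09}. The critical case $|\lambda_m|=|\lambda_{m+1}|$ has been treated one class at a time. Guo \cite{Guo02} proved linear convergence for null recurrent QBDs under additional assumptions. Chiang et al.\ \cite{Chiang} and Huang and Lin \cite{HL} obtained the bound $O(2^{-k})$ for several equations, null recurrent QBDs among them, in which the unimodular eigenvalues have even partial multiplicities. Known unimodular eigenvalues can also be removed by a shift \cite{HMR}.

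Recently, Li and Meini \cite{LM} considered $\ell$ unknown double eigenvalues on the unit circle. Assuming that CR does not break down and that its iterates are bounded, they showed that it converges on a subspace. They extract this subspace by a singular value decomposition (SVD) and use it to deflate the equation. Their work raises the question of what CR does for an arbitrary spectrum, and of what the hypotheses of boundedness and absence of breakdown amount to. To our knowledge, no necessary and sufficient condition for the convergence of CR on a general QME is available.

In this paper we assume exact arithmetic and the absence of breakdown, and nothing about the eigenvalues or the existence of solutions. We prove the following results.
\begin{itemize}
\item CR converges if and only if an explicitly computable subspace is a graph and is invariant under a $2^h$-th power of the companion pencil, for some $h\ge0$. The limit provides a solution if and only if one can take $h=0$. A convergent CR becomes stationary, converges quadratically, or has an error of exact order $2^{-k}$, and we determine which case occurs (Theorem~\ref{thm:main}).
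\item The condition $|\lambda_m|<|\lambda_{m+1}|$ has an extension to the critical case, in which each eigenvalue carries an integer weight determined by its position in a Jordan block (Theorem~\ref{thm:gap}). For monic polynomials with a given nonsingular, nonderogatory and nonresonant Jordan form, the extended condition is necessary and sufficient for almost every choice of the Jordan chains (Theorem~\ref{thm:generic}).
\item The iterates are bounded if and only if an explicit determinant stays away from zero (Theorem~\ref{thm:bounded}). For the class considered in \cite{LM}, boundedness is equivalent to the existence of the dual solution. It therefore forces CR itself to converge, for every $\ell$ (Corollary~\ref{cor:LM}).
\item The SVD step does not need boundedness. It separates the eigenvalues in the open unit disk if and only if two rank conditions hold (Theorem~\ref{thm:svd}).
\end{itemize}
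We then examine the remaining assumption. For algebraic coefficients, it is decidable whether CR both avoids breakdown and converges (Theorem~\ref{thm:decide}). Deciding breakdown alone is NP-hard (Theorem~\ref{thm:hard}).

Our tools have several precedents. It is well known that doubling algorithms compute the terms of index $2^k$ of a subspace iteration \cite{Anderson,Poloni}. The asymptotics of subspace iteration have been studied for the QR algorithm \cite{Parlett,PP} and for Riccati flows \cite{Shayman}, and in general by means of the multiplicative Jordan decomposition \cite{FPS}, which we also use. Theorem~\ref{thm:generic} is a counterpart for CR of Parlett's criterion for the unshifted QR algorithm \cite{Parlett}, where the parity of the multiplicities plays a similar role.

Section~\ref{sec:prel} fixes the notation and relates CR to subspace iteration, whose behaviour along the powers of two is determined in Section~\ref{sec:sub}. The main theorem is proved in Section~\ref{sec:main}. Sections~\ref{sec:jordan}, \ref{sec:bounded} and \ref{sec:break} deal with the Jordan structure, boundedness and breakdown, respectively. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:concl} some final remarks.

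\section{Preliminaries and assumptions}\label{sec:prel}

We write $a_n\asymp b_n$ if $c\,b_n\le a_n\le C\,b_n$ for all large $n$, with constants $0<c\le C$ that may depend on the coefficients. The spectral radius is denoted by $\rho$. For $Y\in\CC^{m\times m}$ we set $\gr(Y)=\{(x,Yx):x\in\CC^m\}$. The distance between two subspaces of the same dimension is the sine of their largest principal angle. A change of inner product alters it by bounded factors, and $\dist(\gr(Y),\gr(Y'))$ is comparable to $\|Y-Y'\|$ when $Y$ and $Y'$ range over a bounded set.

Together with \eqref{eq:qme} we consider the reversed and the dual equations
\begin{gather}
X^2A_0+XA_1+A_2=0,\label{eq:rev}\\
A_0X^2+A_1X+A_2=0.\label{eq:dual}
\end{gather}

\subsection{Cyclic reduction}

Starting from $A_i^{(0)}=A_i$ and $\Ah^{(0)}=A_1$, CR computes
\begin{equation}\label{eq:cr}
\begin{aligned}
A_0^{(k+1)}&=-A_0^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\\
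A_1^{(k+1)}&=A_1^{(k)}-A_0^{(k)}(A_1^{(k)})^{-1}A_2^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)},\\
A_2^{(k+1)}&=-A_2^{(k)}(A_1^{(k)})^{-1}A_2^{(k)},\\
\Ah^{(k+1)}&=\Ah^{(k)}-A_2^{(k)}(A_1^{(k)})^{-1}A_0^{(k)}.
\end{aligned}
\end{equation}
We say that CR \emph{breaks down} if some $A_1^{(k)}$ is singular, and that it is \emph{applicable} otherwise. We say that CR \emph{converges} if $\Ah^{(k)}$ has a limit. The approximate solutions of \eqref{eq:qme} and \eqref{eq:rev} are
\[
G_k=-(\Ah^{(k)})^{-1}A_0,\qquad R_k=-A_2(\Ah^{(k)})^{-1}.
\]

A \emph{path of length $n$} is a sequence of states $s_j=(x_j,y_j)\in\CC^{2m}$, $0\le j\le n$, such that
\begin{equation}\label{eq:path}
y_j=A_1x_j+A_2x_{j+1},\qquad y_{j+1}=-A_0x_j,\qquad 0\le j<n .
\end{equation}
Giving a path is the same as giving $x_0,\ldots,x_n$ with $A_0x_{j-1}+A_1x_j+A_2x_{j+1}=0$ for $0<j<n$. Let $T_n$ be the $n\times n$ block tridiagonal Toeplitz matrix with block rows $(A_0,A_1,A_2)$. Then $T_{n-1}$ is nonsingular if and only if every pair $x_0,x_n$ belongs to exactly one path of length $n$. The next lemma restates known properties of CR \cite{BLM05,BM09}.

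\begin{lemma}\label{lem:cr}
The first $k$ steps of CR can be carried out if and only if $T_{2^j-1}$ is nonsingular for $1\le j\le k$. In this case every path of length $n=2^k$ satisfies
\begin{equation}\label{eq:ends}
y_0=\Ah^{(k)}x_0+A_2^{(k)}x_n,\qquad -y_n=A_0^{(k)}x_0+(A_1^{(k)}-\Ah^{(k)})x_n .
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$, \eqref{eq:ends} is \eqref{eq:path}. Assume the statement for $k$, and that $k$ steps can be carried out. The vectors $x_0,x_n,x_{2n}$ determine two paths of length $n$. By \eqref{eq:ends}, they have the same $y_n$, and so form a path of length $2n$, if and only if
\[
A_0^{(k)}x_0+A_1^{(k)}x_n+A_2^{(k)}x_{2n}=0 .
\]
Hence $T_{2n-1}$ is nonsingular if and only if $A_1^{(k)}$ is. Solving for $x_n$ and substituting in the expressions for $y_0$ and $y_{2n}$ gives \eqref{eq:ends} for $k+1$.
\end{proof}

\subsection{Assumptions and spectral decomposition}\label{sec:ass}

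Up to the end of Section~\ref{sec:bounded}, our only standing assumption is that CR is applicable. It implies that $\det A(z)\not\equiv0$. Otherwise $A(z)$ would have a polynomial null vector, whose coefficients, taken in reverse order and padded with zeros, would form a null vector of $T_n$ for all large $n$.

Equations \eqref{eq:path} read $Ps_j=Qs_{j+1}$, where
\[
P=\begin{bmatrix}-A_1&I\\-A_0&0\end{bmatrix},\qquad Q=\begin{bmatrix}A_2&0\\0&I\end{bmatrix},
\]
and $zQ-P$ is a companion pencil of $A(z)$. Its Weierstrass form gives a decomposition
\[
\CC^{2m}=\cE_0\oplus\cE_*\oplus\cE_\infty
\]
according to the zero, the finite nonzero and the infinite eigenvalues. In components, $Ps_j=Qs_{j+1}$ becomes
\[
s_{j+1}^0=J_0s_j^0,\qquad s_{j+1}^*=Js_j^*,\qquad s_j^\infty=J_\infty s_{j+1}^\infty ,
\]
with $J_0$ and $J_\infty$ nilpotent and $J$ invertible. For $n\ge2m$, the pairs $(s_0,s_n)$ of end states of the paths of length $n$ therefore form the subspace
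\begin{equation}\label{eq:Gamma}
\Gamma_n=\{(a+v,\;J^nv+b):\ a\in\cE_0,\ v\in\cE_*,\ b\in\cE_\infty\}.
\end{equation}

Let $V=[\,I\ \ 0\,]$, so that $Vs_j=x_j$. Let $\cU_n$ be the space of the initial states of the paths of length $n$ with $x_n=0$. From \eqref{eq:ends} and \eqref{eq:Gamma} we obtain
\begin{equation}\label{eq:U}
\cU_{2^k}=\gr(\Ah^{(k)}),\qquad \cU_n=\cE_0\oplus J^{-n}\cW\quad(n\ge2m),
\end{equation}
where
\begin{equation}\label{eq:W}
\cW=\{v\in\cE_*:\ Vv\in V\cE_\infty\}.
\end{equation}
In particular, $\cW$ has dimension $d=m-\dim\cE_0$. Moreover, \eqref{eq:path} shows that
\begin{equation}\label{eq:step}
\cU_n=\gr(Y),\quad \det Y\ne0\quad\Longrightarrow\quad \cU_{n+1}=\gr(A_1-A_2Y^{-1}A_0).
\end{equation}

We write
\[
J=KH\,e^{N},
\]
where $K$ and $H$ act on the root space of each eigenvalue $\lambda$ as multiplication by $\lambda/|\lambda|$ and by $|\lambda|$, respectively, and $N$ is nilpotent. The three maps commute. In each root space we choose a basis made of \emph{chains} $v_1,\ldots,v_q$ with
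\[
Nv_1=0,\qquad Nv_j=(j-1)v_{j-1}\quad(2\le j\le q).
\]
Their lengths $q$ are the sizes of the Jordan blocks of $J$, and every initial segment of a chain spans a $J$-invariant subspace. Adding bases of $\cE_0$ and $\cE_\infty$, we obtain the \emph{reference basis} of $\CC^{2m}$. We use the inner product in which this basis is orthonormal, so that $K$ is unitary.

\subsection{Solutions and invariant subspaces}

\begin{lemma}\label{lem:sol}
Let $\gr(Y)=\cE_0\oplus\cS$ with $\cS\subseteq\cE_*$. Then $J\cS=\cS$ if and only if $Y=A_1+A_2G$ for a solution $G$ of \eqref{eq:qme}. In this case $Y$ is nonsingular, $G=-Y^{-1}A_0$, and $R=-A_2Y^{-1}$ solves \eqref{eq:rev}.
\end{lemma}

\begin{proof}
If $J\cS=\cS$, then $J_0\oplus J$ acts on $\gr(Y)$ as $(x,Yx)\mapsto(Gx,YGx)$ for some matrix $G$. By \eqref{eq:path}, $Y=A_1+A_2G$ and $YG=-A_0$. Hence $G$ solves \eqref{eq:qme} and $A(z)=(zA_2+Y)(zI-G)$. The eigenvalue $0$ has multiplicity $\dim\cE_0$ both for $G$ and for $A(z)$, so $\det Y\neq0$. Finally, $RA_0+A_1=Y$ and $RY+A_2=0$ give \eqref{eq:rev}.

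Conversely, if $Y=A_1+A_2G$ for a solution $G$, then $(x,Yx)$, $(Gx,YGx)$ is a path for every $x$. Taking components in $\cE_*$ gives $J\cS\subseteq\cS$.
\end{proof}

This is an instance of the standard correspondence between solutions and deflating subspaces \cite{GLR,HK}. The solutions $G$ of \eqref{eq:qme} correspond, through $\gr(A_1+A_2G)$, to the deflating subspaces in $\cE_0\oplus\cE_*$ that $V$ maps bijectively onto $\CC^m$. The solutions $S$ of \eqref{eq:dual} correspond in the same way, through $\gr(-A_0S)$ and with reciprocal eigenvalues, to those in $\cE_*\oplus\cE_\infty$.

\section{Subspace iteration along the powers of two}\label{sec:sub}

In this section $\cW$ may be any $d$-dimensional subspace of $\cE_*$. For $r>0$, let $\cE(r)$ be the sum of the root spaces of the eigenvalues of modulus $r$, and let $\pi_r$ be the spectral projection onto it. Define
\begin{equation}\label{eq:L}
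\cW'=\bigoplus_r\pi_r\Bigl(\cW\cap\bigoplus_{r'\ge r}\cE(r')\Bigr),\qquad
\cL=\lim_{t\to+\infty}e^{-tN}\cW' .
\end{equation}
We call $\cL$ the \emph{limit subspace}. It is computed by Algorithm~\ref{alg:L}. Each pass of the loop lowers the degree of one column and preserves the span for every $t$. Hence the loop ends, and the limit in \eqref{eq:L} exists.

\begin{algorithm}
\caption{Compute the limit subspace $\cL$.}\label{alg:L}
\begin{algorithmic}
\State \textbf{Input:} The Jordan decomposition of $J$ and a basis of $\cW$.
\State \textbf{Output:} Bases of $\cW'$ and $\cL$.
\State \textbf{Computation:}
\State Order the coordinates by nondecreasing modulus of the eigenvalues, and compute a basis $w_1,\ldots,w_d$ of $\cW$ in column echelon form.
\State Set $w_i'=\pi_{r_i}w_i$, where $r_i$ is the least $r$ with $\pi_rw_i\ne0$, and set $z_i(t)=e^{-tN}w_i'$.
\While{the leading coefficients $\bar z_j$ of the polynomials $z_j(t)$ satisfy $\sum_jc_j\bar z_j=0$ with $c\neq0$}
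\State Among the indices with $c_i\ne0$, choose $i$ such that $\deg z_i$ is largest.
\State Replace $z_i(t)$ by $\sum_{j:\,c_j\ne0}c_j\,t^{\deg z_i-\deg z_j}z_j(t)$.
\EndWhile
\State\Return $w_1',\ldots,w_d'$ and $\bar z_1,\ldots,\bar z_d$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:asym}
The subspace $\cL$ is invariant under $H$ and $N$. Moreover, $\dist(J^{-n}\cW,K^{-n}\cL)\asymp\varepsilon_n$, where
\begin{equation}\label{eq:eps}
\varepsilon_n=\begin{cases}
1/n&\text{if }N\cW'\not\subseteq\cW',\\
n^a\theta^n&\text{if }N\cW'\subseteq\cW'\text{ and }\cW\ne\cW',\\
0&\text{if }N\cW'\subseteq\cW'\text{ and }\cW=\cW',
\end{cases}
\end{equation}
for some integer $a\ge0$ and some $0<\theta<1$.
\end{proposition}

\begin{proof}
We may assume $d\ge1$. We represent a $d$-dimensional subspace by its Pl\"ucker vector, that is, by the exterior product of a basis. The cosine of the angle between two Pl\"ucker vectors is the product of the cosines of the principal angles. Hence its sine is comparable to the distance between the subspaces.

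With the notation of Algorithm~\ref{alg:L}, expand
\[
w_1\wedge\cdots\wedge w_d=\xi_1+\cdots+\xi_g
\]
into nonzero eigenvectors of $\bigwedge^dH$, with eigenvalues $\beta_1<\cdots<\beta_g$. Since $w_i-w_i'$ involves only moduli larger than $r_i$, we have $\xi_1=w_1'\wedge\cdots\wedge w_d'$. In particular, $g=1$ if and only if $\cW=\cW'$.

Let $\cN$ be the nilpotent map defined by $\bigwedge^de^{tN}=e^{t\cN}$. It commutes with $\bigwedge^dH$. The subspaces $e^{-tN}\cW'$ and $H^{-t}e^{-tN}\cW$ have Pl\"ucker vectors $e^{-t\cN}\xi_1$ and
\[
\xi(t)=\sum_{i=1}^g(\beta_1/\beta_i)^t\,e^{-t\cN}\xi_i ,
\]
respectively. Let $\nu$ be the largest integer such that $\eta=\cN^\nu\xi_1\ne0$. Then $\eta$ is a Pl\"ucker vector of $\cL$, and
\begin{equation}\label{eq:xi}
\nu!\,(-t)^{-\nu}\xi(t)=\eta+O(1/t).
\end{equation}
Since $\eta$ is an eigenvector of $\bigwedge^dH$ and $\cN\eta=0$, the subspace $\cL$ is invariant under $H$ and $N$.

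As $K$ is unitary, $\dist(J^{-n}\cW,K^{-n}\cL)\asymp n^{-\nu}\|\xi^\perp(n)\|$, where $\xi^\perp$ is the component of $\xi$ orthogonal to $\eta$. We have $\nu=0$ if and only if $\cW'$ is $N$-invariant.

If $\nu\ge1$, then $\cN^{\nu-1}\xi_1$ is not a multiple of $\eta$, because it is not annihilated by $\cN$. Hence $\|\xi^\perp(n)\|\asymp n^{\nu-1}$.

If $\nu=0$, then $\xi^\perp(n)$ is the sum of the terms of $\xi(n)$ with $i\geq 2$. It vanishes if $g=1$. Otherwise its norm is of exact order $n^a(\beta_1/\beta_2)^n$, where $a$ is the largest integer with $\cN^a\xi_2\ne0$.
\end{proof}

\begin{proposition}\label{prop:dyadic}
The sequence $J^{-2^k}\cW$ converges if and only if $J^{2^h}\cL=\cL$ for some integer $h\ge0$. In this case its limit is $\cL$, and $\dist(J^{-2^k}\cW,\cL)\asymp\varepsilon_{2^k}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:asym}, $J^n\cL=K^n\cL$ for every integer $n$. If $J^{2^h}\cL=\cL$, then $K^{-2^k}\cL=\cL$ for $k\ge h$, and the same proposition gives the limit and the rate.

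Conversely, if $J^{-2^k}\cW$ converges, then so does $K^{-2^k}\cL$. Expand $\eta=\sum_\kappa\eta_\kappa$ into nonzero eigenvectors of $\bigwedge^dK$ with distinct eigenvalues $\kappa$, all of modulus one. The lines spanned by $\sum_\kappa\kappa^{-2^k}\eta_\kappa$ converge. Hence $\zeta_k=(\kappa/\kappa')^{2^k}$ converges for any two of these eigenvalues.

Since $\zeta_{k+1}=\zeta_k^2$, the limit is $1$. For large $k$ we then have
\[
|\zeta_{k+1}-1|=|\zeta_k+1|\,|\zeta_k-1|\ge|\zeta_k-1| .
\]
A nondecreasing sequence of nonnegative numbers that tends to zero vanishes, so $\zeta_k=1$ for large $k$. Thus, for some $h$, all the numbers $\kappa^{2^h}$ coincide, and $K^{2^h}\cL=\cL$.
\end{proof}

\section{Convergence of CR for an arbitrary spectrum}\label{sec:main}

We now take $\cW$ as in \eqref{eq:W}, with $\cL$ and $\varepsilon_n$ given by \eqref{eq:L} and \eqref{eq:eps}.

\begin{theorem}\label{thm:main}
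Let $A_0,A_1,A_2\in\CC^{m\times m}$, and assume that CR is applicable.
\begin{enumerate}
\item[(i)] CR converges if and only if the following two conditions hold:
\begin{enumerate}
\item[\rm(C1)] $\cE_0\oplus\cL=\gr(Y)$ for some matrix $Y$;
\item[\rm(C2)] $J^{2^h}\cL=\cL$ for some integer $h\ge0$.
\end{enumerate}
\item[(ii)] In this case $\Ah^{(k)}\to Y$ and $\|\Ah^{(k)}-Y\|\asymp\varepsilon_{2^k}$. Thus the error is of exact order $2^{-k}$, or of exact order $2^{ak}\theta^{2^k}$, or eventually zero.
\item[(iii)] The matrices $G_k$ are defined for large $k$ and converge to a solution of \eqref{eq:qme} if and only if {\rm(C1)} holds and $J\cL=\cL$. In this case $G=-Y^{-1}A_0$ and $R=-A_2Y^{-1}$ solve \eqref{eq:qme} and \eqref{eq:rev}, and
\[
\|G_k-G\|\asymp\|R_k-R\|\asymp\varepsilon_{2^k}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
A sequence of matrices converges if and only if their graphs converge to a graph. Parts (i) and (ii) thus follow from \eqref{eq:U} and Proposition~\ref{prop:dyadic}.

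For (iii), let $n=2^k\ge2m$. Whenever $\Ah^{(k)}$ is nonsingular, \eqref{eq:U} and \eqref{eq:step} give
\begin{equation}\label{eq:next}
\cE_0\oplus J^{-n-1}\cW=\gr(A_1+A_2G_k)=\gr(A_1+R_kA_0).
\end{equation}
Suppose that $G_k$ tends to a solution $G$. Then $J^{-n-1}\cW$ tends to a subspace $\cS$ with $\cE_0\oplus\cS=\gr(A_1+A_2G)$, and $J\cS=\cS$ by Lemma~\ref{lem:sol}. It follows that $J^{-n}\cW\to J\cS=\cS$. By Proposition~\ref{prop:dyadic}, $\cS=\cL$, so (C1) holds and $J\cL=\cL$.

Conversely, assume these two conditions. By Lemma~\ref{lem:sol}, $Y$ is nonsingular and $G$, $R$ are solutions. By (ii), both errors are $O(\varepsilon_n)$. Since $K\cL=\cL$, Proposition~\ref{prop:asym} and \eqref{eq:next} show that
\[
\|A_2(G_k-G)\|=\|(R_k-R)A_0\|\asymp\varepsilon_{n+1}\asymp\varepsilon_n ,
\]
which gives the lower bounds.
\end{proof}

Condition (C2) is a finite test. Call two finite nonzero eigenvalues \emph{resonant} if their ratio is a root of unity whose order is a power of two. For large $h$, the eigenspaces of $(KH)^{2^h}$ are the sums of the root spaces over the resonance classes. Since $\cL$ is $N$-invariant, (C2) holds if and only if $\cL$ is the direct sum of its intersections with these spaces.

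We call $J$ \emph{nonresonant} if no two distinct eigenvalues are resonant. In that case (C2) is equivalent to $J\cL=\cL$, and a convergent CR always solves the QME. Example~1 below shows that this can fail for resonant $J$.

The argument also applies to the doubling algorithm in the first standard form \cite{HLL}, which is used for algebraic Riccati equations. There a path is defined by $(x_{j+1},y_j)=B(x_j,y_{j+1})$ for a $2\times2$ block matrix $B$. By eliminating midpoints, the algorithm computes matrices $B^{(k)}$ such that $(x_n,y_0)=B^{(k)}(x_0,y_n)$ for $n=2^k$. Its approximate solution is $B^{(k)}_{21}$. In the absence of breakdown, $x_0$ and $y_n$ determine the path, so the underlying pencil is regular as in Section~\ref{sec:ass}. The graph of $B_{21}^{(k)}$ consists of the initial states of the paths with $y_n=0$. Hence parts (i) and (ii) hold for $B^{(k)}_{21}$, with $[\,0\ \ I\,]$ in place of $V$ in \eqref{eq:W}.

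\section{The role of the Jordan structure}\label{sec:jordan}

When $\cW$ is in general position, $\cL$ can be read off from the Jordan form. The tool is the Bruhat decomposition of $\mathrm{SL}_2$. For real $t\neq0$, define linear maps $F$ and $\Omega_t$ on each chain $v_1,\ldots,v_q$ by
\[
Fv_j=(q-j)v_{j+1},\qquad \Omega_tv_j=(-1)^{q-j}\,t^{\,2j-q-1}\,v_{q+1-j},
\]
with $Fv_q=0$. Both commute with $K$ and $H$.

\begin{lemma}\label{lem:bruhat}
For $t\ne0$ we have $e^{tN}=e^{F/t}\,\Omega_t\,e^{F/t}$.
\end{lemma}

\begin{proof}
For $q=2$ this is the identity
\[
\begin{bmatrix}1&t\\0&1\end{bmatrix}=
\begin{bmatrix}1&0\\1/t&1\end{bmatrix}
\begin{bmatrix}0&t\\-1/t&0\end{bmatrix}
\begin{bmatrix}1&0\\1/t&1\end{bmatrix}.
\]
For general $q$, let both sides act on the homogeneous polynomials of degree $q-1$ in the basis vectors $e_1,e_2$ of $\CC^2$, and identify $v_j$ with $e_1^{q-j}e_2^{j-1}$.
\end{proof}

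To the vector $v_j$ of a chain of length $q$ with eigenvalue $\lambda$ we attach the \emph{label}
\[
(\,|\lambda|,\ 2j-q-1\,),
\]
whose second entry we call the \emph{weight}. The basis vectors of $\cE_0$ and $\cE_\infty$ receive the labels $(0,0)$ and $(\infty,0)$. Let $\alpha_1\le\cdots\le\alpha_{2m}$ be the labels in lexicographic order. The first entry of $\alpha_i$ is $|\lambda_i|$.

Assume $0<|\lambda_m|<\infty$. Write $\cE_*=\cF_<\oplus\cF_=\oplus\cF_>$, where the summands are spanned by the chain vectors whose label is smaller than, equal to and larger than $\alpha_m$. Set $\Omega=\Omega_{-1}$. Up to signs, $\Omega$ reverses each chain. Hence $\cF_<\oplus\cF_=$ and $\Omega\cF_>$ are spanned by initial segments of chains, and they are $J$-invariant.

\begin{lemma}\label{lem:general}
Assume that $\Omega\cW\cap\cF_>=\{0\}$ and $\Omega\cW+\cF_=+\cF_>=\cE_*$. Then $\cL=\cF_<\oplus\cZ$, where $\cZ$ is the projection onto $\cF_=$ of $\Omega\cW\cap(\cF_=\oplus\cF_>)$.
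\end{lemma}

\begin{proof}
By \eqref{eq:xi}, $\cL$ is the limit of $H^{-t}e^{-tN}\cW$. By Lemma~\ref{lem:bruhat},
\begin{equation}\label{eq:factor}
H^{-t}e^{-tN}=e^{-F/t}\,D_t\,\Omega\,e^{-F/t},
\end{equation}
where $D_t$ is diagonal and multiplies a vector with label $(r,w)$ by $r^{-t}t^{-w}$. The assumptions say that $\Omega\cW$ is spanned by the columns of a matrix
\[
\begin{bmatrix}I&0\\ \ast&Z\\ \ast&\ast\end{bmatrix},
\]
with block rows corresponding to $\cF_<,\cF_=,\cF_>$, where the columns of $Z$ are a basis of $\cZ$. For large $t$, the subspace $\Omega e^{-F/t}\cW$ has a basis matrix of the same form, which converges to this one.

Multiply it by $D_t$, and rescale the columns so as to restore the blocks in positions $(1,1)$ and $(2,2)$. Each starred entry is then multiplied by the ratio of a diagonal entry of $D_t$ to one with a smaller label. These ratios tend to zero. Since $e^{-F/t}\to I$, the claim follows.
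\end{proof}

The next result extends the classical convergence theorem, with $\alpha_m<\alpha_{m+1}$ in place of $|\lambda_m|<|\lambda_{m+1}|$. Its hypothesis on $V$ says that \eqref{eq:qme} and \eqref{eq:dual} have solutions associated with the two subspaces.

\begin{theorem}\label{thm:gap}
Assume that CR is applicable, that $0<|\lambda_m|<\infty$ and that $\alpha_m<\alpha_{m+1}$. Assume also that $V$ is injective on the two $m$-dimensional subspaces $\cE_0\oplus\cF_<\oplus\cF_=$ and $\Omega\cF_>\oplus\cE_\infty$. Then $G_k$ converges to the solution $G$ associated with the first subspace.

If $|\lambda_m|=|\lambda_{m+1}|$, then $\|G_k-G\|\asymp2^{-k}$. If, in addition, the Jordan blocks of the eigenvalues of modulus $|\lambda_m|$ all have sizes of the same parity, then $2G_{k+1}-G_k=G+O(4^{-k})$.
\end{theorem}

\begin{proof}
By \eqref{eq:W}, injectivity on the second subspace gives $\cW\cap\Omega\cF_>=\{0\}$. Since $\Omega^2$ is diagonal, this means $\Omega\cW\cap\cF_>=\{0\}$, and a dimension count gives $\Omega\cW\oplus\cF_>=\cE_*$. Lemma~\ref{lem:general} yields $\cL=\cF_<\oplus\cF_=$. This subspace is $J$-invariant, and (C1) holds by assumption, so Theorem~\ref{thm:main}(iii) applies.

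Now let $\alpha_m=(r,w)$ and $\alpha_{m+1}=(r,w')$. Some chain $v_1,\ldots,v_q$ in $\cE(r)$ has $v_1\in\cL$ and $v_q\in\cF_>$. Indeed, the weights of a chain are symmetric about $0$, so we may take a chain containing the weight $w$ if $w<0$, and one containing $w'$ otherwise. Then $v_1\in\Omega\cF_>$.

If $\cW'$ were $N$-invariant, we would have $v_1\in\cL=\cW'$. Hence $v_1+v\in\cW$ for some $v\in\bigoplus_{r'>r}\cE(r')$. This nonzero vector lies in $\Omega\cF_>$, which is impossible. Therefore $\varepsilon_n=1/n$.

Under the parity assumption, $w'-w\ge2$. For large $t$, the subspace $\Omega e^{-F/t}\cW$ is the graph of a uniformly bounded map from $\cL$ to $\cF_>$. Its image under $D_t$ is thus at distance $O(t^{-2})$ from $\cL$. Since $K$ is unitary, commutes with $F$ and preserves $\cL$, \eqref{eq:factor} gives
\[
\dist(J^{-n}\cW,\ e^{-F/n}\cL)=O(n^{-2}).
\]
The subspace $e^{-F/n}\cL$ depends analytically on $1/n$. Hence $G_k=G+2^{-k}C+O(4^{-k})$ for a constant matrix $C$, and the last claim follows.
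\end{proof}

The extrapolation $2G_{k+1}-G_k$ is analogous to the double Newton step of Guo and Lancaster \cite{GL}.

We next show that $\alpha_m<\alpha_{m+1}$ is the right condition. Given a nonsingular $J\in\CC^{2m\times2m}$ and a matrix $V\in\CC^{m\times2m}$ for which the inverse below exists, define a monic polynomial by
\begin{equation}\label{eq:pair}
A_2=I,\qquad [\,A_0\ \ A_1\,]=-VJ^2\begin{bmatrix}V\\VJ\end{bmatrix}^{-1}.
\end{equation}
Every monic quadratic polynomial with Jordan form $J$ arises in this way \cite{GLR}. In the coordinates $v\mapsto(Vv,\,A_1Vv+VJv)$ on the space of states, the maps $J$ and $V$ of Section~\ref{sec:ass} are the given ones, and $\cW=\ker V$.

\begin{theorem}\label{thm:generic}
Let $J$ be nonsingular and nonresonant, with one Jordan block for each eigenvalue. For almost every $V$, the coefficients \eqref{eq:pair} are defined, CR is applicable, and CR converges if and only if $\alpha_m<\alpha_{m+1}$.
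\end{theorem}

\begin{proof}
Let $n=2^k$. The matrix $J^n$ is nonderogatory, so it has a cyclic row vector $c$. The determinant of $\left[\begin{smallmatrix}V\\VJ^n\end{smallmatrix}\right]$ is nonzero when $V$ has the rows $c,cJ^{2n},\ldots,cJ^{(2m-2)n}$. It is therefore nonzero for almost every $V$, simultaneously for all $k\geq0$. Since the paths are given by $x_j=VJ^jv$, Lemma~\ref{lem:cr} shows that CR is then applicable.

If $\alpha_m<\alpha_{m+1}$, the hypotheses of Theorem~\ref{thm:gap} hold for almost every $V$.

Let $\alpha_m=\alpha_{m+1}$. Then $\dim\cF_<<m$ and $\dim\cF_><m$, so Lemma~\ref{lem:general} applies for almost every $V$, with $\delta:=\dim\cZ=m-\dim\cF_<>0$. If CR converges, then $\cL$ is $K$-invariant by nonresonance, and so is $\cZ=\cL\cap\cF_=$. The eigenvalues of $K$ on $\cF_=$ are distinct. Hence $\cZ$ is one of finitely many coordinate subspaces $\cZ_0$, and $\Omega\cW\cap(\cZ_0\oplus\cF_>)$ has dimension $\delta$. For each fixed $\cZ_0$ and almost every $V$, however, this dimension is $\max\{0,\,\delta+\dim\cF_>-m\}<\delta$.
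\end{proof}

\section{Boundedness and convergence on a subspace}\label{sec:bounded}

\subsection{Boundedness of the iterates}

Consider the vectors $v_j$ with $j\le q/2$ in the chains of the unimodular eigenvalues. Let $\cS_-$ be spanned by these vectors, by $\cE_0$ and by the spaces $\cE(r)$ with $r<1$. Let $\cS_+$ be spanned by the same vectors, by $\cE_\infty$ and by the spaces $\cE(r)$ with $r>1$. Let $V_\pm$ be the matrices whose columns are the images under $V$ of the reference basis vectors of $\cS_\pm$.

Let $q_1,\ldots,q_\tau$ be the lengths of the unimodular chains of \emph{odd} length. Let $\mu_1,\ldots,\mu_\tau$ be their eigenvalues and $c_1,\ldots,c_\tau$ their middle vectors. Define the $2m\times2m$ determinant
\[
\Delta_k=\det\begin{bmatrix}V_-&0&C\\0&V_+&C\Theta_k\end{bmatrix},\qquad
C=[\,Vc_1\ \cdots\ Vc_\tau\,],\qquad \Theta_k=\diag\bigl((-1)^{(q_i-1)/2}\mu_i^{2^k}\bigr).
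\]

\begin{theorem}\label{thm:bounded}
Assume that CR is applicable. The four sequences \eqref{eq:cr} are bounded if and only if $\liminf_{k}|\Delta_k|>0$. They all converge if and only if, in addition, each of $\mu_1,\ldots,\mu_\tau$ is a root of unity whose order is a power of two.
\end{theorem}

\begin{proof}
Let $n=2^k\ge2m$. By \eqref{eq:Gamma} and Lemma~\ref{lem:bruhat}, $\Gamma_n$ is spanned by $\cE_0\times\{0\}$, by $\{0\}\times\cE_\infty$, and by the vectors
\[
\bigl(\,e^{-F/n}v_j,\ \ (-1)^{q-j}\lambda^nn^{2j-q-1}\,e^{F/n}v_{q+1-j}\,\bigr),
\]
where $v_j$ runs over all the chain vectors. After scaling, such a vector equals $(v_j,0)+O(1/n)$ if the label of $v_j$ is smaller than $(1,0)$. It equals $(0,v_{q+1-j})+O(1/n)$ if the label is larger. The vectors with label $(1,0)$ are $c_1,\ldots,c_\tau$. Thus $\Gamma_n$ has a basis that differs by $O(1/n)$ from the orthogonal system
\begin{equation}\label{eq:basis}
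(v,0),\qquad(0,v'),\qquad\bigl(c_i,\ (-1)^{(q_i-1)/2}\mu_i^nc_i\bigr),
\end{equation}
where $v$ and $v'$ run over the reference bases of $\cS_-$ and $\cS_+$.

Let $X_k$ be the matrix of the coordinates $(x_0,x_n)$ of this basis of $\Gamma_n$. It is bounded, and $\det X_k=\pm\Delta_k+O(1/n)$. By Lemma~\ref{lem:cr}, $\Gamma_n$ is the graph, over these coordinates, of
\[
M_k=\begin{bmatrix}\Ah^{(k)}&A_2^{(k)}\\-A_0^{(k)}&\Ah^{(k)}-A_1^{(k)}\end{bmatrix}.
\]
The basis matrix is therefore $\left[\begin{smallmatrix}I\\M_k\end{smallmatrix}\right]X_k$. Its singular values are bounded above and away from zero, so $1+\|M_k\|\asymp\|X_k^{-1}\|$. This proves the first claim.

A bounded sequence $M_k$ converges if and only if the spans of \eqref{eq:basis} converge, that is, if and only if every $\mu_i^{2^k}$ converges. As in the proof of Proposition~\ref{prop:dyadic}, this means that $\mu_i^{2^k}=1$ for large $k$.
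\end{proof}

If all the unimodular partial multiplicities are even, then $\tau=0$. The iterates are then bounded if and only if $V_-$ and $V_+$ are square and nonsingular. So the existence of both the primal and the dual solution, on which the analyses in \cite{BGM,Chiang,HL} rest, is necessary for boundedness. For the class studied in \cite{LM} we obtain the following.

\begin{corollary}\label{cor:LM}
Let $A(z)$ have $m-\ell$ eigenvalues inside the unit circle, $m-\ell$ outside it, and $\ell\ge1$ distinct unimodular eigenvalues $\omega_1,\ldots,\omega_\ell$, each with a single Jordan block of size $2$. Assume that \eqref{eq:qme} has a solution $G$ with eigenvalues $\lambda_1,\ldots,\lambda_{m-\ell},\omega_1,\ldots,\omega_\ell$, and that CR is applicable.

Then the sequences \eqref{eq:cr} are bounded if and only if \eqref{eq:dual} has a solution whose eigenvalues are the reciprocals of $\lambda_{m+\ell+1},\ldots,\lambda_{2m},\omega_1,\ldots,\omega_\ell$. In this case $\|G_k-G\|\asymp2^{-k}$ and $2G_{k+1}-G_k=G+O(4^{-k})$.
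\end{corollary}

\begin{proof}
The only deflating subspaces with the two stated lists of eigenvalues are $\cS_-$ and $\cS_+$. Hence $V_-$ is nonsingular, and the dual solution exists if and only if $V_+$ is nonsingular. Theorem~\ref{thm:bounded} gives the equivalence. We have $\alpha_m=(1,-1)$ and $\alpha_{m+1}=(1,1)$, and the subspaces in Theorem~\ref{thm:gap} are $\cS_-$ and $\cS_+$. That theorem gives the remaining claims.
\end{proof}

\subsection{Convergence of the singular subspaces}

Write $\CC^{2m}=\Ein\oplus\Eout$, where $\Ein$ belongs to the eigenvalues in the open unit disk and $\Eout$ to all the others, including the unimodular and the infinite ones. Let $p=\dim\Ein$. Under the assumptions of Corollary~\ref{cor:LM}, $V\Ein$ is the invariant subspace of $G$ that is approximated in \cite{LM} by the SVD of $A_0^{(k)}$.

\begin{theorem}\label{thm:svd}
Assume that CR is applicable and that $1\le p\le m$. Let $|\lambda_p|<\theta<1$. The following are equivalent:
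\begin{enumerate}
\item[(a)] $V$ is injective on $\Ein$, and $V\Eout=\CC^m$;
\item[(b)] the $p$ smallest singular values of $A_0^{(k)}$ are $O(\theta^{2^k})$.
\end{enumerate}
If they hold, then for large $k$ the other singular values are at least $c\,4^{-mk}$, with $c>0$. Moreover, the right singular vectors of the $p$ smallest ones span a subspace at distance $O(\theta^{2^k})$ from $V\Ein$.
\end{theorem}

\begin{proof}
Let $n=2^k\ge2m$. The components of any path of length $n$ satisfy
\begin{equation}\label{eq:growth}
\|s_n^{\rm in}\|\le C\theta^n\|s_0^{\rm in}\|,\qquad\|s_0^{\rm out}\|\le Cn^{2m}\|s_n^{\rm out}\|.
\end{equation}
Let $\pi$ be the projection onto $\Ein$ along $\Eout$, and set $\cX_n=V\pi\,\cU_n\subseteq V\Ein$. The path with $x_0=x$ and $x_n=0$ has $s_0\in\cU_n$ and $s_n=(0,-A_0^{(k)}x)$. By \eqref{eq:growth},
\begin{equation}\label{eq:lower}
\dist(x,\cX_n)\le C'n^{2m}\|A_0^{(k)}x\|\qquad\text{for all }x\in\CC^m .
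\end{equation}
Hence at most $\dim\cX_n\le p$ singular values are smaller than $1/(C'n^{2m})$.

Assume (b). Then $\dim\cX_n=p$ for large $k$, so $V$ is injective on $\Ein$ and $\pi\,\cU_n=\Ein$. By \eqref{eq:U}, $\pi\cW=\Ein\cap\cE_*$. By \eqref{eq:W}, this implies $V(\Ein\cap\cE_*)\subseteq V\Eout$, and so $V\Eout=V(\cE_*\oplus\cE_\infty)$. The latter space is $\CC^m$, because $x_n$ can be prescribed arbitrarily and $s_n\in\cE_*\oplus\cE_\infty$. Thus (a) holds.

Assume (a), and fix a right inverse $V^+:\CC^m\to\Eout$ of $V$. Given $v\in\Ein$, take the path in $\Ein$ that starts at $v$, with final state $s_n$. Subtract from it the path in $\Eout$ that ends at $V^+Vs_n$. The difference has $x_n=0$, and \eqref{eq:growth} gives
\[
x_0=Vv+O(n^{2m}\theta^n\|v\|),\qquad\|A_0^{(k)}x_0\|=O(\theta^n\|v\|).
\]
For large $k$, these vectors $x_0$ form a $p$-dimensional subspace, and $\|x_0\|\asymp\|v\|$. This proves (b).

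By \eqref{eq:lower}, the singular subspace is at distance $O(n^{2m}\theta^n)$ from $V\Ein$. Since (a) does not depend on $\theta$, the factor $n^{2m}$ is absorbed by running the argument with a smaller $\theta$.
\end{proof}

The corresponding statement for the left singular vectors of $A_2^{(k)}$ follows by applying the theorem to the coefficients $A_2^\top,A_1^\top,A_0^\top$.

\section{Deciding convergence and breakdown}\label{sec:break}

Applicability consists of infinitely many conditions. In the convergent case, only a computable number of them have to be checked.

\begin{theorem}\label{thm:decide}
There is an algorithm which, given $A_0,A_1,A_2$ with algebraic entries, decides whether CR is both applicable and convergent. If it is, the algorithm returns the limit, decides whether the limit provides a solution of \eqref{eq:qme}, and determines which case of \eqref{eq:eps} occurs.
\end{theorem}

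\begin{proof}
Choose $k_1$ with $n_1=2^{k_1}\ge2m$. If $\det A(z)\equiv0$, or if CR breaks down within $k_1$ steps, the answer is negative. Otherwise $\dim\cW=m-\dim\cE_0$, by \eqref{eq:U} for $n=n_1$. The maps $K,H,N$ and the subspaces $\cW,\cW',\cL$ are defined over the algebraic numbers and can be computed exactly, as can the resonance classes. We can thus test (C1) and (C2). If one of them fails, the answer is negative by Theorem~\ref{thm:main}.

Suppose that both hold, and fix $h$ as in (C2). Let $E_0$ be a basis matrix of $\cE_0$, and define a linear functional on $\bigwedge^d\cE_*$ by
\[
\phi(u_1\wedge\cdots\wedge u_d)=\det\bigl(V[\,E_0\ \ u_1\ \cdots\ u_d\,]\bigr).
\]
By (C1), $\phi(\eta)\ne0$. For $n=2^k\geq 2m$, the space $\cU_n$ is a graph if and only if $\phi\bigl((\bigwedge^dK)^{-n}\xi(n)\bigr)\ne0$. For $k\ge h$, the unitary map $(\bigwedge^dK)^{-n}$ multiplies $\eta$ by a scalar of modulus one. The constant in \eqref{eq:xi} is computable from the explicit expression for $\xi(t)$. Hence we can compute $k_0\ge k_1$ such that $\cU_{2^k}$ is a graph for all $k\ge k_0$.

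For such $n=2^k$, consider a path of length $n$ with $x_0=x_n=0$. Since $s_0$ belongs to the graph $\cU_n$, we have $s_0=0$. The path then lies in $\cE_\infty$, and $s_j=0$ for $j\le n-2m$. Its last $n_1+1$ states form a path of length $n_1$ whose $x$-components vanish at both ends. This path is zero, because $T_{n_1-1}$ is nonsingular. Hence $T_{n-1}$ is nonsingular.

By Lemma~\ref{lem:cr}, CR is therefore applicable if and only if its first $k_0$ steps can be carried out, which we check directly. The other assertions follow from Theorem~\ref{thm:main}.
\end{proof}

Without convergence, breakdown has no efficient criterion unless $\mathrm{P}=\mathrm{NP}$. We encode a Boolean formula by periodic sequences, as Blondel and Portier \cite{BP} did for zeros of linear recurrences. To confine the indices to powers of two we use, as in \cite{AKS}, a theorem of Fouvry \cite{Fouvry}: \emph{there is $c>0$ such that, for all large $x$, at least $cx/\log x$ primes $p\le x$ have the property that $p-1$ has a prime factor larger than $x^{2/3}$.}

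\begin{theorem}\label{thm:hard}
Deciding whether CR breaks down is NP-hard. This holds even if $A(z)=(I-zR)(zI-G)$ for given integer matrices $G$ and $R$ with $\rho(G)=\rho(R)=1$.
\end{theorem}

\begin{proof}
For such a polynomial, $A_0=-G$, $A_1=I+RG$ and $A_2=-R$. Let $U$ and $L$ be the unit block bidiagonal matrices with superdiagonal $-R$ and subdiagonal $-G$, respectively. Then $T_n$ is obtained from $UL$ by adding $RG$ to the last diagonal block. The last diagonal block of $(UL)^{-1}$ is $\sum_{j<n}G^jR^j$. If $R=ba^\top$ with $a^\top b=1$, it follows that
\begin{equation}\label{eq:detT}
\det T_n=\det\Bigl(I+RG\sum_{j=0}^{n-1}G^jR^j\Bigr)=\sum_{j=0}^na^\top G^jb .
\end{equation}

Consider a 3SAT formula with $v$ variables and at least one clause. For an odd prime $p$, let $o(p)$ be the order of $2$ modulo $p$. Suppose that $p\le x$ and that a prime $r>x^{2/3}$ divides $p-1$ but not $o(p)$. Then $o(p)<x^{1/3}$, so $p$ divides $\prod_{1\le j<x^{1/3}}(2^j-1)$. There are at most $x^{2/3}$ such primes $p$. Moreover, each $r>x^{2/3}$ divides $p-1$ for at most $x^{1/3}$ primes $p\le x$.

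By Fouvry's theorem, for a suitable $x=O(v^2)$ there are therefore odd primes $p_1,\ldots,p_v\le x$ and distinct primes $r_1,\ldots,r_v>x^{2/3}$ with $r_i\mid o(p_i)$. They can be found in polynomial time by exhaustive search. Since $r_ir_j>x$, the prime $r_i$ does not divide $o(p_j)$ for $j\ne i$.

To an integer $n$ associate the assignment in which the $i$-th variable is true if and only if $n\equiv1\pmod{p_i}$. Every assignment is associated with some $n=2^k$, $k\ge1$: take for $k$ the product of the orders $o(p_i)$ over its true variables. Let $f(n)$ be the number of clauses violated by the assignment of $n$. Then $f$ is a sum of periodic sequences, one for each clause, with periods at most $x^3$.

Let $G$ be the direct sum of cyclic permutation matrices with these periods and of a nilpotent Jordan block of size $2$. We can choose integer vectors $a$ and $b$ such that
\[
a^\top b=1,\qquad a^\top Gb=f(2)-1,\qquad a^\top G^jb=f(j+1)-f(j)\quad(j\ge2).
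\]
Indeed, the cyclic blocks realize the last sequence, and the nilpotent block adjusts the first two values. By \eqref{eq:detT}, $\det T_{n-1}=f(n)$ for $n\ge2$. By Lemma~\ref{lem:cr}, CR breaks down if and only if $f(2^k)=0$ for some $k\ge1$, that is, if and only if the formula is satisfiable.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples are worked out in exact arithmetic.

\subsection{Example 1}
CR can converge to a wrong answer. Let
\[
A_0=\begin{bmatrix}-1&-1\\2&2\end{bmatrix},\qquad
A_1=\begin{bmatrix}2&1\\0&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}-1&0\\0&0\end{bmatrix}.
\]
The eigenvalues are $0,1,-1,\infty$, and $G=-A_0$ solves \eqref{eq:qme}. By \eqref{eq:step}, $\cU_n=\gr(Y_n)$, where $Y_n=A_1$ for odd $n$ and $Y_n=A_1^{-1}$ for even $n$. Since $\det T_n=\det Y_1\cdots\det Y_n$, CR is applicable. For all $k\ge1$,
\[
\Ah^{(k)}=A_1^{-1},\qquad G_k=\begin{bmatrix}0&0\\-2&-2\end{bmatrix},\qquad
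A_0+A_1G_k+A_2G_k^2=\begin{bmatrix}-3&-3\\0&0\end{bmatrix}.
\]
Here (C2) holds with $h=1$ but not with $h=0$. A stopping test based on $\|\Ah^{(k+1)}-\Ah^{(k)}\|$ accepts this result.

\subsection{Example 2}
Let $m=1$ and $A(z)=1-2z\cos\varphi+z^2$, with $\varphi/\pi$ irrational. Then CR is applicable, and
\[
\Ah^{(k)}=-\cos\varphi-\sin\varphi\,\cot(2^k\varphi).
\]
Condition (C2) fails, so CR does not converge. The determinant $\Delta_k$ is a nonzero constant multiple of $\sin(2^k\varphi)$. By Theorem~\ref{thm:bounded}, the iterates are bounded if and only if the runs of equal digits in the binary expansion of $\varphi/\pi$ have bounded length. This situation already occurs for rational coefficients, for instance with $\cos\varphi=3/5$.

\subsection{Example 3}
Table~\ref{tab:ex} applies Theorems~\ref{thm:gap} and \ref{thm:generic} with $m=3$. The eigenvalues of different blocks are distinct, nonzero and nonresonant, and those off the unit circle are simple. In every row $|\lambda_3|=|\lambda_4|=1$. The table shows that even partial multiplicities are neither necessary nor sufficient for convergence.

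\begin{table}[h]
\centering
\caption{Behaviour of CR for almost every $V$ in \eqref{eq:pair}}\label{tab:ex}
\begin{tabular}{|c|c|c|c|l|}
\hline
\textbf{Unimodular block sizes}&\textbf{Inside}&\textbf{Outside}&\textbf{Weights of $\alpha_3,\alpha_4$}&\textbf{CR}\\
\hline
$2,2$&1&1&$-1,\ 1$&error $\asymp2^{-k}$\\
$2,2$&2&0&$-1,\ -1$&diverges\\
$3,2$&0&1&$0,\ 1$&error $\asymp2^{-k}$\\
$3,3$&0&0&$0,\ 0$&diverges\\
$3,1$&2&0&$-2,\ 0$&error $\asymp2^{-k}$\\
$3,1$&1&1&$0,\ 0$&diverges\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

For every QME on which CR does not break down, we have determined whether CR converges, whether its limit solves the equation, and the exact order of the error. We have also characterized the boundedness of the iterates and the separation of their singular values. Several eigenvalues on the critical circle are not in themselves an obstacle. What matters is the limit subspace, which in general position is governed by the weights of the Jordan chains.

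All the results concern exact arithmetic, and we have not analyzed rounding errors. We give no complexity bound for the procedure of Theorem~\ref{thm:decide}, and we do not settle whether breakdown alone is decidable. By \eqref{eq:detT}, that question includes deciding whether a linear recurrence sequence vanishes at some index $2^k-1$.

\end{document}
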